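# A Three-Quarters Law for the Sensitivity of Disparate Impact to Mismeasured Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audits of disparate impact compare how often members of different groups receive a decision at the same level of risk. Because risk must be estimated, Jung et al. (2018) ask how far conclusions can move when true and estimated risk differ on average by at most $\epsilon$. Their bounds concern a linear regression coefficient and have width $O(\epsilon)$. We ask the same question of the non-parametric disparity that the coefficient is meant to approximate, assuming that decision rates rise with true risk. For smooth observed data, the sharp bounds have width of order $\epsilon^{3/4}$, provided the density of estimated risk vanishes at least quadratically at the ends of its range. Otherwise they are wider still, and we find that exponent too. These rates are attained by errors that no audit of outcomes could detect. When the density vanishes faster than quadratically, we also determine the leading constant. The worst case is a decision curve shaped like a fine staircase, with the two groups pushed across each step in opposite directions.

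## 1 Introduction

A difference in the rates at which two groups are searched, detained, or denied credit may be justified by a difference in risk. To assess that justification, one compares individuals who are equally likely to carry a weapon, miss a court date, or default. Adjusting for other characteristics can conceal the very practices under review, a problem that Ayres (2005) calls included-variable bias.

Jung et al. (2018) turn this principle into a statistical method. They define disparate impact as the average gap in decision rates at equal risk, and they approximate it by regressing decisions on group and risk. They then bound the regression coefficient over true risks whose mean absolute distance from the analyst's estimates is at most $\epsilon$. The analyst has to defend only this one number.

The procedure leaves a question open. The bounds apply to the approximation, and the quality of the approximation depends on how decisions vary with *true* risk, which is never observed. What does an average error of $\epsilon$ imply about disparate impact itself?

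Some restriction on decisions is needed, since otherwise arbitrarily small errors can erase any disparity. We require that, within each group, riskier individuals be at least as likely to receive the decision. This adds no sensitivity parameter. It holds, for instance, when cases are assigned at random to officers who each apply their own, possibly group-specific, risk thresholds.

Under this restriction we determine the rate at which the sharp bounds close as $\epsilon\to0$. Apart from an effect at the ends of the risk scale, the rate is $\epsilon^{3/4}$. Regression bounds therefore understate the uncertainty about disparate impact by a factor that diverges as risk estimates improve. This happens even when the linear model fits the observed data perfectly.

## 2 Risk-Adjusted Disparities

### 2.1 The estimand

Let $C\in\{1,2\}$ denote group membership, $A\in\{0,1\}$ the decision, and $W\in\{0,1\}$ the outcome of concern. The decision maker sees covariates $X$, with $A\perp W\mid X$, and the true risk is $R=\Pr(W=1\mid X)$. The analyst sees covariates $\tilde X$ and computes an estimate $\hat R$ from $(\tilde X,C)$. We take the law of $(\tilde X,C,A)$ as known. Write

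$$\Pr(\hat R\in dr,\,C=j)=g_j(r)\,dr,\qquad g=g_1+g_2,\qquad e_j=g_j/g,$$

and let $p_j(r)=\Pr(A=1\mid C=j,\hat R=r)$ be the observed decision curves. We assume throughout that:

1. each $g_j$ equals $r^{\alpha_0}(1-r)^{\alpha_1}$ times a positive $C^1$ function on $[0,1]$, where $\alpha_0,\alpha_1\ge0$;
2. each $p_j$ is $C^1$ on $[0,1]$, with $0<p_j<1$ and $p_j'>0$.

In particular, $e_j$ extends to a positive $C^1$ function on $[0,1]$. We set $\alpha=\min(\alpha_0,\alpha_1)$.

A *candidate* is a $[0,1]$-valued variable $R$, jointly distributed with the data, that satisfies the overlap condition $0<\Pr(C=1\mid R)<1$ almost surely. Any candidate can play the role of true risk: take $X=(\tilde X,C,R)$ and draw $W\sim\mathrm{Bern}(R)$. Its *cost* is $\mathbb E|R-\hat R|$, and its decision curves are $f_j(r)=\Pr(A=1\mid C=j,R=r)$. For fixed weights $w_1,w_2\ge0$, not both zero, its disparity is

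$$\Delta(R)=\mathbb E\big[w_C\{f_2(R)-f_1(R)\}\big].$$

Taking $w_1=w_2=1$ gives the non-parametric estimand of Jung et al. Taking $w_1=0$ and $w_2=1/\Pr(C=2)$ gives the *excess rate* borne by group 2, relative to treatment along group 1's curve.

**Definition 2.1.** A candidate is *monotone* if $f_1$ and $f_2$ have non-decreasing versions. It is *calibrated* if $\mathbb E[R\mid\tilde X,C,A]=\hat R$.

Under a calibrated candidate, $\Pr(W=1\mid\tilde X,C,A)=\hat R$. It is thus indistinguishable from $R=\hat R$, even if $W$ is revealed for everyone. It also meets the additional constraint in the algorithm of Jung et al., that true and estimated risk have the same mean on each event $\{C=j,A=1\}$.

### 2.2 An illustration of the need for monotonicity

Choose two disjoint grids in $(0,1)$, each with gaps below $\epsilon$ and accumulating exactly at $0$ and $1$. Round $\hat R$ at random, without bias, to a neighboring point of the first grid if $A=0$, and of the second if $A=1$. The result is a calibrated candidate of cost at most $\epsilon$. But $A$ is now a function of $R$, so $f_1=f_2$ and $\Delta(R)=0$.

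Hiding one variable in the fine digits of another also underlies the hardness of conditional independence testing (Shah and Peters, 2020). Here it requires decision rates to alternate between zero and one as risk increases, which monotonicity excludes.

## 3 Sensitivity Analysis

The sharp bounds on the disparity are $\Delta(\hat R)-B^-(\epsilon)$ and $\Delta(\hat R)+B^+(\epsilon)$, where

$$B^\pm(\epsilon)=\sup\big\{\pm[\Delta(R)-\Delta(\hat R)]:R\text{ is a monotone candidate},\ \mathbb E|R-\hat R|\le\epsilon\big\}.$$

We first describe the worst case informally. The budget is spent in two ways.

- *Building steps.* Turning a smooth decision curve into a staircase with steps of width and height about $h$ requires moving a fraction $h$ of individuals a distance $h$. This costs about $h^2$.
- *Crossing steps.* At each of the $1/h$ steps, we move members of one group lying within distance $s$ across the step. This costs about $s^2/h$ in all. A fraction $s/h$ of that group now faces a comparison rate that differs by $h$, so the disparity changes by about $s$.

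Setting both costs equal to $\epsilon$ gives $h=\epsilon^{1/2}$ and $s=\epsilon^{3/4}$. A second mechanism operates at the ends of the scale, where a monotone curve can jump by a constant at almost no cost. Moving the mass $\delta^{\alpha+1}$ within distance $\delta$ of an end costs about $\delta^{\alpha+2}$.

Our first theorem, proved in Appendix A, says that nothing does better than these two mechanisms.

**Theorem 3.1.** *As $\epsilon\to0$,*

$$B^+(\epsilon)+B^-(\epsilon)\asymp\begin{cases}\epsilon^{3/4},&\alpha\ge2,\\ \epsilon^{(\alpha+1)/(\alpha+2)},&0\le\alpha<2.\end{cases}$$

*The same is true if candidates must be calibrated. Moreover, for every $\alpha$, shifts of order $\epsilon^{3/4}$ in either direction are attained by calibrated monotone candidates for which $\sup|f_j-p_j|=O(\epsilon^{1/2})$ and $\Pr(C=1\mid R)$ is bounded away from $0$ and $1$ uniformly in $\epsilon$.*

The rate is therefore unchanged by any consistency requirement implied by calibration, including that of Jung et al.

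By comparison, the population coefficient in their regression is

$$\mathbb E[A\mid C=2]-\mathbb E[A\mid C=1]-\frac{\mathbb E\operatorname{Cov}(A,R\mid C)}{\mathbb E\operatorname{Var}(R\mid C)}\big(\mathbb E[R\mid C=2]-\mathbb E[R\mid C=1]\big).$$

Each moment here moves by $O(\epsilon)$, and the denominator is positive at $\hat R$, so the coefficient moves by $O(\epsilon)$. If $p_1$ and $p_2$ are parallel lines, its value at $\hat R$ is $\Delta(\hat R)$. This gives the following.

**Corollary 3.2.** *Suppose the linear probability model holds exactly for $\hat R$. For all small $\epsilon$, some calibrated monotone candidates of cost at most $\epsilon$ have disparity above the largest regression coefficient attainable at that cost, and others have disparity below the smallest.*

To find the leading constant, we must optimize the shape of the staircase near each risk level.

**Definition 3.3.** A *profile of length $L$* is a Lipschitz function $U:\mathbb R\to\mathbb R$, vanishing outside $[0,L]$, such that $U(x)+x^2/2$ is convex. We write $[U'](t)\ge0$ for the jump of $U'$ at $t$.

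One can think of $x+U'(x)$ as a magnified decision curve. At a risk level $r$, put

$$M_j=\max(p_j,1-p_j),\qquad b_j=\frac{e_jp_j'}{M_j},\qquad Q(x_1,x_2)=\frac{(w_2e_2p_1'x_1+w_1e_1p_2'x_2)^2}{2e_1e_2}.$$

The **local problem** is

$$\psi(r)=\sup\frac1L\Big\{\sum_tQ\big([U_1'](t),[U_2'](t)\big)-\sum_{j=1}^2b_j\int|U_j|\Big\},\tag{1}$$

where the supremum is over $L>0$ and pairs of profiles of length $L$. Our second theorem is proved in Appendices B and C.

**Theorem 3.4.** *If $\alpha>2$, then*

$$\lim_{\epsilon\to0}\frac{B^\pm(\epsilon)}{\epsilon^{3/4}}=\frac43\big(3\,\mathbb E\,\psi(\hat R)\big)^{1/4}.$$

*Furthermore, with $\psi_1=2w_2^4e_2^2e_1^{-3}M_1(p_1')^3$ and $\psi_2=2w_1^4e_1^2e_2^{-3}M_2(p_2')^3$,*

$$\psi_1+\psi_2\le\psi\le\big(\psi_1^{1/3}+\psi_2^{1/3}\big)^3.\tag{2}$$

*The upper bound is an equality if $w_1w_2=0$ or $w_2e_2^2M_1=w_1e_1^2M_2$.*

Eq. (2) always gives the limit explicitly to within a factor of $\sqrt2$. For the excess rate it gives a closed form:

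$$B^\pm(\epsilon)\sim\frac{4}{3\Pr(C=2)}\left(6\,\mathbb E\left[\frac{e_2^2}{e_1^3}\max(p_1,1-p_1)\,(p_1')^3\right]\right)^{1/4}\epsilon^{3/4},$$

with the functions evaluated at $\hat R$. Sensitivity is greatest where the reference group is scarce and its decision curve is steep. For the estimand of Jung et al., with $g_1=g_2$ and $p_1=p_2=p$, the constant is $\frac83\big(6\,\mathbb E[\max(p,1-p)(p')^3]\big)^{1/4}$.

Several literatures address related questions. Small-error expansions for mismeasured covariates assume smooth regressions and non-differential error, and find biases of the order of the error variance (Chesher, 1991; Battistin and Chesher, 2014; Evdokimov and Zeleneev, 2024). Ogburn and VanderWeele (2013) and Zhang and Lee (2024) use monotonicity to determine the direction of the bias, again for non-differential error. In our setting that assumption would imply $A\perp\hat R\mid R,C$. It is hard to justify in a disparate impact study, where the concern is that decisions respond to covariates beyond what risk warrants.

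Robust optimization allows more general errors. Guo et al. (2022) compute bounds on treatment effects over total variation neighborhoods. Over Wasserstein neighborhoods, Bartl et al. (2021) obtain expansions linear in the radius for smooth objectives, and Meza (2026) bounds parameters defined by a fixed continuous moment over a convex class of laws. Here the integrand $f_2-f_1$ changes with the law, and the exponent $3/4$ comes from its developing jumps. We know of no earlier sharp rate for a non-parametric adjusted disparity under a mean absolute error constraint.

Our proof of Theorem 3.4 borrows from the calculus of variations. It uses the blow-up method (Fonseca and Müller, 1992) and the separation of diffuse from concentrated energy (Lions, 1985). The locally periodic optimizers resemble those studied by Alberti and Müller (2001).

## 4 Discussion

A bound on the average error in risk does control disparate impact once decision rates are assumed monotone. The control is weaker than regression suggests, however, and checks of fit and calibration cannot close the gap.

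Our results have three main limitations. First, they are population statements as $\epsilon\to0$. They do not supply numerical bounds at a given $\epsilon$, and they neither confirm nor overturn the stop-and-frisk findings of Jung et al. Second, the constant in Theorem 3.4 is sharp for the error budget alone. With calibration or mean constraints added, the exponent persists, but we know the constant only as an upper bound. Third, when both weights are positive we have not solved the local problem in closed form for all parameter values.

An analyst who wants bounds linear in $\epsilon$ can restrict the slopes of the true decision curves, as Lemma A.1 shows. That restriction rules out threshold rules and needs its own justification.

## Appendix A. The Order of the Bounds

Implicit constants depend only on the law of $(\hat R,C,A)$ and the weights, unless indicated otherwise. A *stratum* is an event $\{C=j,A=a\}$. We begin with two reductions.

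*Symmetry.* Replacing $(\hat R,R,A)$ by $(1-\hat R,1-R,1-A)$ changes the sign of $\Delta$ and exchanges $\alpha_0$ with $\alpha_1$. It preserves our assumptions, cost, monotonicity, calibration, and $\mathbb E\psi(\hat R)$. Constructions in one direction therefore suffice.

*Atoms.* For upper bounds we may assume that $R$ is atomless. Let $Y$ be the probability integral transform of $R$, with ties broken by independent randomization. Then $Y$ is uniform, $R$ is a non-decreasing function of $Y$, and $(A,C)\perp Y\mid R$. For small $\zeta>0$, the variable $(1-\zeta)R+\zeta Y$ is a strictly increasing function of $Y$. It is an atomless monotone candidate with the same disparity, and its cost is larger by at most $\zeta$.

### A.1 Simplifying the objective

For an atomless monotone candidate, take $f_j$ right-continuous. Its Stieltjes measure $df_j$ on $(0,1)$ has mass at most one. Define

$$D_{ja}(r)=\Pr(R\le r,C=j,A=a)-\Pr(\hat R\le r,C=j,A=a),$$

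$$G_j=D_{j0}+D_{j1},\qquad N_j=|D_{j0}|+|D_{j1}|,\qquad N=N_1+N_2.$$

These functions are continuous and vanish outside $(0,1)$. Since $\int|\mathbf 1(R\le r)-\mathbf 1(\hat R\le r)|\,dr=|R-\hat R|$, we have $\int N\le\mathbb E|R-\hat R|$. Also define

$$H_j=D_{j1}-f_jG_j,\qquad V=\frac{G_2}{e_2}-\frac{G_1}{e_1},\qquad d\mu=w_2e_2\,df_1+w_1e_1\,df_2.$$

**Lemma A.1.** *We have*

$$|H_j|\le\max(f_j,1-f_j)N_j,\qquad dH_j=(f_j-p_j)g_j\,dr-G_j\,df_j,\tag{3}$$

$$\Delta(R)-\Delta(\hat R)=\int V\,d\mu+O\big(\mathbb E|R-\hat R|\big).\tag{4}$$

*Proof.* The inequality follows from $H_j=(1-f_j)D_{j1}-f_jD_{j0}$. On $\{C=j\}$ the law of $R$ is $g_j\,dr+dG_j$, so $dD_{j1}=(f_j-p_j)g_j\,dr+f_j\,dG_j$. The product rule gives the rest of (3). Using (3) and integrating by parts, for any $j,k$,

$$\begin{aligned}\mathbb E[f_j(R)-p_j(\hat R);C=k]&=\int f_j\,dG_k+\int\frac{e_k}{e_j}(f_j-p_j)g_j\,dr\\&=\int\Big(\frac{e_k}{e_j}G_j-G_k\Big)df_j-\int\Big(\frac{e_k}{e_j}\Big)'H_j\,dr.\end{aligned}\tag{5}$$

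This vanishes if $j=k$, and the last integral is $O(\int N)$. Take $w_1$ times the case $(j,k)=(2,1)$ minus $w_2$ times the case $(1,2)$. ∎

### A.2 Upper bounds

**Lemma A.2.** *Let $I$ be a closed interval of length $\ell$ whose concentric triple $3I$ lies in $(0,1)$. Suppose $g_j\ge\underline g>0$ and $g_k\le\bar g$ on $3I$. Then*

$$df_j(I)+\sup_I|f_j-p_j|\lesssim\ell+\frac1{\underline g\,\ell^2}\int_{3I}N,\tag{6}$$

$$\min\big(\sup_I|G_k|,\ \bar g\ell\big)^2\le2\bar g\int_{3I}N_k.\tag{7}$$

*Proof.* Write $I=[u,v]$, and let $\phi$ be the tent function with slopes $\pm1$ supported on $[v,v+\ell]$. There $f_j-p_j\ge\beta:=f_j(v)-p_j(v+\ell)$. Since $\mathbb E[\phi(\hat R)(A-p_j(\hat R));C=j]=0$, integration by parts gives

$$\mathbb E[\phi(R)(f_j-p_j)(R);C=j]=\sum_a\int\phi\,(a-p_j)\,dD_{ja}\lesssim\int_{3I}N.$$

Also $\mathbb E[\phi(R);C=j]\ge\underline g\ell^2/4-\int_{3I}N$. As $\beta\le1$, it follows that $\beta_+\,\underline g\ell^2\lesssim\int_{3I}N$. The same argument on $[u-\ell,u]$ bounds $p_j(u-\ell)-f_j(u-)$. Since $f_j$ is monotone and $p_j$ is Lipschitz, (6) follows.

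Next, distribution functions are non-decreasing. So for $r\in I$ and $0\le x\le\ell$,

$$G_k(r+x)\ge G_k(r)-\bar gx,\qquad G_k(r-x)\le G_k(r)+\bar gx.\tag{8}$$

A triangle of height $y=\min(|G_k(r)|,\bar g\ell)$ and base $y/\bar g$ therefore fits under the graph of $|G_k|\le N_k$ over $3I$. This gives (7). ∎

The next lemma rests on the fact that $df_j$ can put little mass where $G_k$ is large.

**Lemma A.3.** *Fix $\theta\in\{1/2,1/4,\dots\}$ and let $\kappa=(\alpha+1)/(\alpha+2)$. For sufficiently small $\epsilon$, every atomless monotone candidate of cost at most $\epsilon$ satisfies*

$$\int_{(0,\theta]\cup[1-\theta,1)}|G_k|\,df_j\lesssim\theta^{1/4}\epsilon^{3/4}+\epsilon^\kappa,\tag{9}$$

$$\int_{[\theta,1-\theta]}(|G_k|-y)_+\,df_j\lesssim_\theta\epsilon y^{-1/3}+\epsilon^{3/2}\qquad(y>0).\tag{10}$$

*Proof.* By symmetry we work on $(0,1/2]$. Let $\delta$ be a power of two with $\epsilon^{1/(\alpha_0+2)}\le\delta\le1/4$, and let $J=[\delta,2\delta]$. Choose $\bar g\asymp\delta^{\alpha_0}$ bounding both densities on $[0,3\delta]$. On $[\delta/2,5\delta/2]$ both densities are $\asymp\bar g$.

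*The size of $G_k$.* For $r\le2\delta$, Eq. (8) holds for all $0\le x\le\delta$. Averaging it over $x\le\ell:=(\epsilon/\delta^{\alpha_0})^{1/2}\le\delta$ gives

$$|G_k(r)|\le\epsilon/\ell+\bar g\ell\lesssim(\epsilon\delta^{\alpha_0})^{1/2}.\tag{11}$$

*Level sets.* We claim that

$$df_j(J\cap\{|G_k|>y\})\lesssim\min(\delta,\epsilon y^{-4/3})+\epsilon\delta^{-\alpha_0-2}.\tag{12}$$

Applying (6) to the two halves of $J$ gives $df_j(J)\lesssim\delta+\epsilon\delta^{-\alpha_0-2}$.

Now put $\ell_0=(y/\bar g)^{2/3}$ and suppose $\ell_0\le\delta/4$. Cut $J$ into equal intervals with length in $[\ell_0,2\ell_0]$. Since $y\le\bar g\ell_0$ and the tripled intervals have bounded overlap, (7) shows that the number meeting $\{|G_k|>y\}$ is $\lesssim\epsilon\bar g/y^2=\epsilon/(\bar g\ell_0^3)$. Summing (6) over these intervals bounds the left side of (12) by a constant times

$$\frac{\epsilon}{\bar g\ell_0^2}=\epsilon\,\bar g^{1/3}y^{-4/3}\lesssim\epsilon y^{-4/3}.$$

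For larger $y$, the level set is contained in the one with $\ell_0=\delta/4$, whose measure is $\lesssim\epsilon/(\bar g\delta^2)$. This proves (12).

*Summation.* Integrating (12) over levels from $y\ge0$ up to the bound (11) yields

$$\int_J(|G_k|-y)_+\,df_j\lesssim\min\big(\delta^{1/4}\epsilon^{3/4},\ \epsilon y^{-1/3}\big)+\epsilon^{3/2}\delta^{-2-\alpha_0/2}.$$

Finitely many blocks $J$ cover $[\theta,1/2]$, which gives (10). For (9), take $y=0$ and sum over $\delta\le\theta/2$. The two geometric series contribute $O(\theta^{1/4}\epsilon^{3/4})$ and $O(\epsilon^{(\alpha_0+1)/(\alpha_0+2)})$. To the left of the smallest block, (11) gives $|G_k|\lesssim\epsilon^{(\alpha_0+1)/(\alpha_0+2)}\le\epsilon^\kappa$. ∎

Eqs. (4) and (9), with $\theta=1/2$, prove the upper bound in Theorem 3.1.

### A.3 Calibrated lower bounds

We use the theorem of Strassen (1965). If finite measures $\xi_-,\xi_+$ on a compact interval satisfy $\int\phi\,d\xi_-\le\int\phi\,d\xi_+$ for all continuous convex $\phi$, then some mean-preserving Markov kernel carries $\xi_-$ to $\xi_+$.

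Let $\Phi_{ja}\ge0$ be continuous on $\mathbb R$ and vanish outside a closed interval $I\subset[0,1]$. Suppose $\xi=\Phi_{ja}''$ is a finite signed measure whose negative part is dominated by the law of $\hat R$ on the stratum $(j,a)$. For smooth convex $\phi$ we have $\int\phi\,d\xi=\int\phi''\Phi_{ja}\ge0$, so the theorem applies. Move the portion $\xi_-$ of the stratum by the kernel, with randomization depending only on $(\hat R,C,A)$, and leave the rest fixed. The result is calibrated, has $D_{ja}=\Phi_{ja}'$, and costs at most $|I|\,\|\xi\|$ on that stratum. This can be done simultaneously on disjoint intervals and on all strata.

Exchanging the groups if necessary, assume $w_2>0$. Below, $c>0$ is a small fixed constant.

*The interior.* Let $\varphi\ge0$ be smooth and supported in $(-1,1)$, with $\varphi(0)>0$ and $\varphi'(0)>0$. Put $\tilde\varphi(x)=(1+x_+^2)\varphi(x)$. Let $h$ be small and $s=h^{3/2}$. Around each point $t$ of a grid of spacing $2h$ in $[1/3,2/3]$, use

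$$\Phi_{10}=0,\qquad\Phi_{11}(r)=ch^3\tilde\varphi\Big(\frac{r-t}h\Big),\qquad\Phi_{2a}(r)=c\,\pi_as^2\varphi\Big(\frac{r-t}s\Big),$$

where $\pi_1=p_2(t)$ and $\pi_0=1-\pi_1$. Densities change by $O(c)$, so the construction is valid and overlap is uniform. The total cost is $O((h^3+s^2)/h)=O(h^2)$. Near $t$, the new curves are

$$f_1=p_1+\frac{(1-p_1)\Phi_{11}''}{g_1+\Phi_{11}''},\qquad f_2=\pi_1+\frac{p_2-\pi_1}{1+(\Phi_{20}''+\Phi_{21}'')/g_2}.\tag{13}$$

The function $\Phi_{11}''$ is $O(ch)$, has derivative $O(c)$ away from $t$, and jumps up by $2ch\varphi(0)$ at $t$. Hence $f_1'=p_1'+O(c)$ away from the grid, and $f_1$ jumps up by an amount $\asymp h$ at each grid point.

Where $f_2\ne p_2$, the numerator in its formula is $O(s)$, and the denominator is $1+O(c)$ with derivative $O(c/s)$. Hence $f_2'=p_2'+O(c)$. For small $c$, both curves are increasing and within $O(h)$ of $p_1$ and $p_2$.

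At each grid point, $V(t)=cs\varphi'(0)/e_2(t)+O(h^2)$ and $\mu\{t\}\asymp h$. The rest of $\mu$ has bounded density and contributes $O(h^2)$ to (4). Therefore $\Delta(R)-\Delta(\hat R)\asymp s$. Taking $h$ to be a small multiple of $\epsilon^{1/2}$ proves the last assertion of Theorem 3.1.

*The ends.* By symmetry, assume $\alpha=\alpha_0$. Let $\varphi_0\ge0$ equal $x_+$ for $x\le1$, be smooth on $(0,\infty)$, and vanish for $x\ge2$. With $\pi_1=p_2(0)$, $\pi_0=1-\pi_1$, and small $\delta,\zeta>0$, use

$$\Phi_{10}(r)=\zeta\varphi_0(r/\delta),\qquad\Phi_{11}=0,\qquad\Phi_{2a}(r)=c\,\pi_a\delta^{\alpha+2}\varphi_0(r/\delta).$$

Both groups acquire an atom at zero and keep positive densities on $(0,1)$, so overlap holds. The atom of group 2 has mass $c\delta^{\alpha+1}$.

We have $f_2(0)=p_2(0)$, and $f_2=p_2$ outside $[\delta,2\delta]$. On that interval the formula for $f_2$ in (13) applies, with numerator $O(\delta)$ and denominator $1+O(c)$ of derivative $O(c/\delta)$. So $f_2$ is increasing and within $O(\delta)$ of $p_2$. Also $f_1(0)=0$, while $f_1\to p_1$ in $C^1$ on $(0,1]$ as $\zeta\to0$. Thus, for $\zeta$ small enough, the candidate is monotone with cost $O(\delta^{\alpha+2})$.

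In the limit $\zeta\to0$,

$$\mathbb E[f_2(R)-p_2(\hat R);C=1]=O(\delta^{\alpha+2}),$$

$$\mathbb E[f_1(R)-p_1(\hat R);C=2]=-c\,p_1(0)\delta^{\alpha+1}+O(\delta^{\alpha+2}).$$

For small $\zeta$ the disparity therefore rises by an amount $\asymp\delta^{\alpha+1}$. Taking $\delta$ to be a small multiple of $\epsilon^{1/(\alpha+2)}$ completes the proof of Theorem 3.1. ∎

## Appendix B. The Local Problem

The second inequality below is of one-sided Landau–Kolmogorov type, a family that goes back to Hörmander (1954). We prove the form we need and claim no priority for it.

**Lemma B.1.** *Every profile of length $L$ satisfies $\sum_t[U'](t)\le L$ and*

$$\sum_t[U'](t)^3\le12\int(U')^2\le32\int|U|.$$

*Proof.* Let $P$ be the right-continuous version of $U'$. The measure $\sigma=dP+dx$ is non-negative and gives $[0,L]$ mass $L$, which proves the first claim.

Let $\sigma^c$ be the atomless part of $\sigma$. The chain rule for functions of bounded variation gives

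$$0=\int d(P^3/3)=-\int P^2dx+\int P^2d\sigma^c+\sum_t\frac{P(t)^3-P(t-)^3}3.$$

Since $(u+\ell)^3-u^3\ge\ell^3/4$ for $\ell\ge0$, the first displayed inequality follows.

By right-continuity, $\{P>0\}$ is a countable disjoint union of maximal intervals. Let one have endpoints $x_0<x_1$. Then $0\le P(x_1-)\le P(x_1)\le0$, so $P(x_1-)=0$. On $(x_0,x_1)$ the function $U+P^2/2$ is non-decreasing, because $P\ge0$ and $dP\ge-dx$. Hence

$$P\le v:=\sqrt{2\{U(x_1)-U\}}.$$

The function $v$ decreases from some $v_0$ to $0$, with $|v'|=P/v\le1$. Therefore

$$\int_{x_0}^{x_1}P^2\le\int_{x_0}^{x_1}v^2|v'|=\frac{v_0^3}3,\qquad\int_{x_0}^{x_1}|U|\ge\int_0^{v_0}\Big|U(x_1)-\frac{v^2}2\Big|\,dv\ge\frac{v_0^3}8.$$

The last integral is smallest when $U(x_1)$ equals the median value $v_0^2/8$. Sum over the intervals, and treat $\{P<0\}$ by reflection. ∎

**Lemma B.2.** *For $q\ge0$ and $b>0$, the supremum over profiles of length $L$ of*

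$$\frac1L\Big\{q^2\sum_t[U'](t)^2-b\int|U|\Big\}$$

*is at most $8q^4/b$, and tends to this value as $L\to\infty$.*

*Proof.* The upper bound follows from Lemma B.1 and the inequality $q^2\ell^2-b\ell^3/32\le8q^4\ell/b$ for $\ell\ge0$.

For the limit, assume $q>0$ and take

$$U(x)=\frac{\ell^2}{32}-\frac12\operatorname{dist}(x,\ell\mathbb Z)^2,\qquad\ell=\frac{16q^2}b.$$

In each period, $U'$ has one jump, of size $\ell$, and $\int|U|=\ell^3/32$. The value per unit length is thus $8q^4/b$. Cut $U$ off smoothly over a distance $\sqrt L$ at each end of $[0,L]$. The second derivative is then at least $-1-O(L^{-1/2})$, so dividing by $1+O(L^{-1/2})$ gives a profile with the same limiting value. ∎

*Proof of Eq. (2).* Write $Q(x)=(q_1x_1+q_2x_2)^2$ with $q_j\ge0$, so that $\psi_j=8q_j^4/b_j$. For $x_1,x_2\ge0$ and $0<\lambda<1$,

$$q_1^2x_1^2+q_2^2x_2^2\le Q(x)\le\frac{q_1^2x_1^2}\lambda+\frac{q_2^2x_2^2}{1-\lambda}.$$

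Lemma B.2 gives $\psi_1+\psi_2\le\psi\le\psi_1/\lambda^2+\psi_2/(1-\lambda)^2$. Taking the infimum over $\lambda$ gives (2). Its two bounds agree if $w_1w_2=0$.

Taking $U_1=U_2$ shows that $\psi\ge8(q_1+q_2)^4/(b_1+b_2)$. This equals the upper bound when $q_1b_2=q_2b_1$, that is, when $w_2e_2^2M_1=w_1e_1^2M_2$. ∎

The value (1) is a supremum of linear functions of $(Q,b_1,b_2)$. By Lemma B.2 it is finite for every quadratic form $Q$ and all $b_1,b_2>0$. A finite convex function on an open convex subset of Euclidean space is continuous, so $\psi$ is continuous in $r$.

We also need a version of (1) without boundary conditions. From now on we abbreviate $Q_t=Q([U_1'](t),[U_2'](t))$.

**Lemma B.3.** *Given $\eta\in(0,1)$ and $K>0$, the following holds for all large $L$ and all $r$. If each $U_j+x^2/2$ is convex on $\Omega=(-\eta L,(1+\eta)L)$ and $\int_\Omega|U_j|\le KL$, then*

$$\sum_{t\in[0,L]}Q_t\le(1+\eta)^2\Big\{\sum_jb_j\int_\Omega|U_j|+L\psi\Big\}.$$

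*Proof.* A convex function $F$ on $[x-\ell,x+\ell]$ satisfies the standard interior estimate $|F(x)|+\ell|F'(x\pm)|\lesssim\ell^{-1}\int|F|$. Apply it to $F(y)=U_j(y)+(y-x)^2/2$ with $\ell=L^{1/3}$. On $\Omega'=[-\eta L/2,(1+\eta/2)L]$ this gives $|U_j|\lesssim_KL^{2/3}$ and $|U_j'|\lesssim_KL^{1/3}$.

Choose a smooth $0\le\chi\le1$, supported in $\Omega'$ and equal to one near $[0,L]$, with $|\chi'|\lesssim(\eta L)^{-1}$ and $|\chi''|\lesssim(\eta L)^{-2}$. Then $(\chi U_j)''\ge-1-O_{\eta,K}(L^{-2/3})$. For large $L$, the functions $(1+\eta)^{-1/2}\chi U_j$ are therefore translates of profiles of length $(1+\eta)L$. Insert them in (1). ∎

## Appendix C. The Leading Constant

Assume $\alpha>2$, and write $\bar\psi=\int g\psi=\mathbb E\psi(\hat R)>0$. We use a small parameter $\tau$ and put $h=\tau^2$. Costs will be of order $\tau^4$, and changes in disparity of order $\tau^3$.

### C.1 The upper bound

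**Lemma C.1.** *Fix $\theta\in(0,1/4]$, $\Lambda\ge1$, and $\eta\in(0,1)$, and let $d\gamma=\min(|V|,\Lambda\tau^3)\,d\mu$. There is an $L$ such that, for all small $\tau$, all atomless monotone candidates, and all $r\in[\theta/2,1-\theta/2]$,*

$$\gamma([r,r+Lh])\le(1+\eta)^2\Big\{\frac1\tau\int_{r-\eta Lh}^{r+(1+\eta)Lh}N+\tau^3Lh\,\big(g(r)\psi(r)+\eta\big)\Big\}.$$

*Proof.* Write risk as $r+hx$, with $x\in\Omega=(-\eta L,(1+\eta)L)$. In the variable $x$, set

$$u_j=\frac{f_j-p_j}h,\qquad\sigma_j=\frac{df_j}h,\qquad z_j=\frac{G_j}{\tau^3},\qquad\omega_j=\frac{N_j}{\tau^4}\,dx,\qquad\omega=\omega_1+\omega_2.$$

After division by $\tau^5$, the claim reads

$$\mathcal G\le(1+\eta)^2\{\omega(\Omega)+L(g\psi+\eta)\},\tag{14}$$

where

$$\mathcal G=\int_{[0,L]}\min\Big(\Big|\frac{z_2}{e_2}-\frac{z_1}{e_1}\Big|,\Lambda\Big)(w_2e_2\,d\sigma_1+w_1e_1\,d\sigma_2).$$

*Expensive windows.* Cut $[0,L]$ into equal intervals with length in $[\eta L/4,\eta L/2]$, and apply (6). For small $\tau$ we obtain

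$$\mathcal G\le K_0\{L+\omega(\Omega)/(\eta L)^2\},$$

with $K_0$ independent of $L$. Fix $L$ so large that $(\eta L)^2\ge2K_0$ and Lemma B.3 holds with $K=2K_0/\min gb_j$. The minimum here is over $j$ and $[\theta/2,1-\theta/2]$. If $\omega(\Omega)\ge2K_0L$, then $\mathcal G\le\omega(\Omega)$, and (14) holds.

*Compactness.* Suppose (14) fails along a sequence with $\tau\to0$. Then $\omega(\Omega)\le2K_0L$. Pass to a subsequence along which $r$ converges and $\omega_j\to\omega_j^*$ vaguely on $\Omega$. Write $\omega^*=\omega_1^*+\omega_2^*$. In limiting expressions, coefficients are evaluated at the limit of $r$.

By (6), the $u_j$ and $\sigma_j$ are uniformly bounded on compact subsets of $\Omega$. By Helly's theorem we may assume that $u_j\to u_j^*$ in $L^1_{\rm loc}$ and that $\sigma_j\to\sigma_j^*=du_j^*+p_j'\,dx\ge0$ vaguely.

Next, fix a compact subset of $\Omega$ and a small $\rho>0$, and apply (7) with $\ell=\rho h/2$. Its right side is $O(\tau^6)$, whereas $(\bar g\ell)^2\asymp\tau^4$. So, uniformly on that subset,

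$$z_j(x)^2\le(2g_j+o(1))\,\omega_j([x-\rho,x+\rho]).\tag{15}$$

In particular, the $z_j$ are locally uniformly bounded.

*The cost of building steps.* By (3), $H_j/\tau^4$ is bounded in $L^1(\Omega)$ and has derivative $g_ju_j\,dx-\tau z_j\,d\sigma_j$. It is therefore locally of uniformly bounded variation. Along a subsequence it converges in $L^1_{\rm loc}$ to a function that we write as $g_jp_j'U_j$, and $p_j'U_j'=u_j^*$. Consequently $U_j+x^2/2$ is convex and $\sigma_j^*\{t\}=p_j'[U_j'](t)$.

The inequality in (3) passes to the limit as $\omega_j^*\ge gb_j|U_j|\,dx$. Atoms and absolutely continuous measures are mutually singular, so

$$\liminf\omega(\Omega)\ge\omega^*(\Omega)\ge g\sum_jb_j\int_\Omega|U_j|+\sum_t\omega^*\{t\}.\tag{16}$$

*The gain from crossing steps.* By (15), the Cauchy–Schwarz inequality, and $1/e_1+1/e_2=1/(e_1e_2)$,

$$\Big|\frac{z_2}{e_2}-\frac{z_1}{e_1}\Big|^2(x)\le\Big(\frac{2g}{e_1e_2}+o(1)\Big)\,\omega([x-\rho,x+\rho])\qquad(x\in[0,L]).$$

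Bound the last factor by $(\chi_\rho*\omega)(x)$, where $\chi_\rho$ is continuous and $\mathbf 1_{[-\rho,\rho]}\le\chi_\rho\le\mathbf 1_{[-2\rho,2\rho]}$. For fixed $\rho$, these convolutions converge uniformly on $[0,L]$ to $\chi_\rho*\omega^*$. Since $[0,L]$ is compact, vague convergence of the $\sigma_j$ gives

$$\limsup\mathcal G\le\int_{[0,L]}\sqrt{\frac{2g\,(\chi_\rho*\omega^*)}{e_1e_2}}\ (w_2e_2\,d\sigma_1^*+w_1e_1\,d\sigma_2^*).$$

As $\rho\to0$, we have $(\chi_\rho*\omega^*)(x)\to\omega^*\{x\}$ boundedly. Hence

$$\limsup\mathcal G\le\sum_{t\in[0,L]}2\sqrt{\omega^*\{t\}\,gQ_t}\le\sum_{t\in[0,L]}\big(\omega^*\{t\}+gQ_t\big).$$

By (16), Lemma B.3 applies, and the right side is at most $(1+\eta)^2\{\liminf\omega(\Omega)+Lg\psi\}$. This contradicts the failure of (14). ∎

Now let the cost be at most $\epsilon$, take $\tau=(\epsilon/(3\bar\psi))^{1/4}$, and let $\theta\le1/4$ be a power of two. Integrating Lemma C.1 over $r$ and dividing by $Lh$ gives

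$$\gamma([\theta,1-\theta])\le(1+\eta)^2\big\{(1+2\eta)\epsilon/\tau+\tau^3(\bar\psi+\eta)\big\}.$$

Since $\alpha>2$, we have $\kappa>3/4$. Lemma A.3, with $y\asymp\Lambda\tau^3$, bounds the remainder:

$$\int|V|\,d\mu-\gamma([\theta,1-\theta])\le\big\{O(\theta^{1/4})+O_\theta(\Lambda^{-1/3})+o(1)\big\}\epsilon^{3/4}.$$

Our choice of $\tau$ gives $\epsilon/\tau+\tau^3\bar\psi=\frac43(3\bar\psi)^{1/4}\epsilon^{3/4}$. Use (4), and let $\epsilon\to0$, $\eta\to0$, $\Lambda\to\infty$, and $\theta\to0$, in that order. We obtain

$$\limsup_{\epsilon\to0}\epsilon^{-3/4}B^\pm(\epsilon)\le\tfrac43(3\bar\psi)^{1/4}.$$

### C.2 Attaining the bound

Fix small $\theta,\eta>0$. By continuity and compactness, we can partition $[\theta,1-\theta]$ into finitely many intervals with the following property. On each interval, a single pair of profiles of some length $L$ comes within $\eta$ of the supremum (1) at every $r$, even when the sum is restricted to finitely many points $t_i$ with $Q_{t_i}>0$. After padding the profiles and shrinking them slightly, we may assume that they are supported inside $(0,L)$ and that $U_j''\ge-1+2\eta'$ for some $\eta'>0$.

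Tile each interval with blocks $[r,r+Lh]$, leaving risks unchanged on the remainder. In each block, evaluate coefficients at $r$ and put

$$S_i=w_2e_2p_1'[U_1'](t_i)+w_1e_1p_2'[U_2'](t_i),\qquad z_{ij}=S_i/e_j,\qquad r_i=r+ht_i.$$

Thus $Q_{t_i}=S_i^2/(2e_1e_2)$. All error terms below are uniform over blocks.

*Building steps.* Choose diffeomorphisms $\lambda_j$ of $[0,L]$, within $O(\tau)$ of the identity in $C^2$, such that

$$\lambda_1(t_i-\tau z_{i1})=t_i=\lambda_2(t_i+\tau z_{i2}).$$

For small $\tau$, the function $\tilde U_j=U_j\circ\lambda_j$ satisfies $\tilde U_j''\ge-1+\eta'$. If $p_j(r)\le1/2$, set $D_{j1}(r+hx)=gb_jh^2\tilde U_j(x)$ and $D_{j0}=0$. Otherwise set $D_{j0}(r+hx)=-gb_jh^2\tilde U_j(x)$ and $D_{j1}=0$.

Densities change by $O(h)$ and remain positive. The quantile coupling within each stratum realizes these changes at cost $\int N$, which per block is

$$\tau^6\Big(g\sum_jb_j\int|U_j|+o(1)\Big).$$

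At $r'=r+hx$, the new decision curve is

$$\frac{g_j(r')p_j(r')+D_{j1}'(r')}{g_j(r')+G_j'(r')}=F_j\big(r',h\tilde U_j'(x)\big),$$

where $F_j$ is $C^1$ and $F_j(r',0)=p_j(r')$. Since $gb_j=g_jp_j'/M_j$, both partial derivatives of $F_j$ equal $p_j'(r)+o(1)$ when its second argument is $O(h)$. Together with $\tilde U_j''\ge-1+\eta'$, this shows that the curve is increasing. It equals $p_j$ near the ends of the block. It jumps by $h(p_j'[U_j'](t_i)+o(1))$ at $r_i-\tau^3z_{i1}$ if $j=1$, and at $r_i+\tau^3z_{i2}$ if $j=2$.

*Crossing steps.* Apply to the risks of group 1 an increasing piecewise linear bijection of $[0,1]$. It is the identity outside the intervals

$$[\,r_i-(1+\tau)\tau^3z_{i1},\ r_i+\tau^4z_{i1}\,].$$

Inside each of them it has one breakpoint, $r_i-\tau^3z_{i1}$, which it sends to $r_i$. Apply the mirror-image construction to group 2, sending $r_i+\tau^3z_{i2}$ to $r_i$.

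Increasing bijections preserve monotonicity, and both groups keep positive densities on $(0,1)$. The result $R$ is therefore an atomless monotone candidate. The added cost at $r_i$ is

$$\tau^6\Big(\tfrac12\sum_jg_jz_{ij}^2+o(1)\Big)=\tau^6\big(gQ_{t_i}+o(1)\big).$$

The jumps of both curves now sit at $r_i$, so $\mu\{r_i\}=h(S_i+o(1))$. Also

$$G_1(r_i)=-\tau^3(g_1z_{i1}+o(1)),\qquad G_2(r_i)=\tau^3(g_2z_{i2}+o(1)).$$

Hence $V(r_i)\,\mu\{r_i\}=\tau^5(2gQ_{t_i}+o(1))$. In this stage group 1 moved only rightward and group 2 only leftward, so $V\ge-O(h^2)$ everywhere. The rest of $\mu$ thus contributes at least $-O(\tau^4)$ to (4).

*Summing over blocks.* Define

$$\mathcal C=\int_\theta^{1-\theta}\frac gL\Big(\sum_iQ_{t_i}+\sum_jb_j\int|U_j|\Big)dr,\qquad\mathcal J=\int_\theta^{1-\theta}\frac gL\Big(\sum_iQ_{t_i}-\sum_jb_j\int|U_j|\Big)dr.$$

These do not depend on $\tau$, and $\mathcal C\ge\mathcal J\ge\int_\theta^{1-\theta}g(\psi-\eta)>0$. There are $1/(Lh)$ blocks per unit length, so

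$$\mathbb E|R-\hat R|\le(\mathcal C+o(1))\tau^4,\qquad\Delta(R)-\Delta(\hat R)\ge(\mathcal C+\mathcal J-o(1))\tau^3.$$

Choose $\tau=(1-o(1))(\epsilon/\mathcal C)^{1/4}$ so that the cost is at most $\epsilon$. Then

$$\liminf_{\epsilon\to0}\epsilon^{-3/4}B^+(\epsilon)\ge\frac{\mathcal C+\mathcal J}{\mathcal C^{3/4}}\ge\frac43(3\mathcal J)^{1/4},$$

since the middle expression is smallest at $\mathcal C=3\mathcal J$. Let $\theta,\eta\to0$, and treat $B^-$ by symmetry. This completes the proof of Theorem 3.4. ∎
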